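# On the Sample Complexity of Set Membership Estimation with Finitely Described Noise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set membership estimation (SME) is often run with a simple outer bound in place of the true noise set. This paper determines the worst-case cost of that substitution. We consider linear systems of fixed state dimension $n\ge2$ with bounded, sufficiently exciting regressors. The noise is i.i.d., with density bounded above and below on a convex body, and each outer bound is chosen before the sample it is applied to.

Xu and Li used supporting half-spaces to obtain the rate $\tilde O(T^{-2/(n+1)})$ for the $\ell_2$ ball. We show that with $N\ge C$ half-spaces, the optimal worst-case diameter has order $(NT)^{-2/(n+1)}+1/T$. Our main result shows that no other kind of outer bound improves this exponent. With arbitrary $H$-bit descriptions, $H\ge C\log T$, the optimal worst-case diameter has order $(HT)^{-2/(n+1)}+1/T$. For $C^s$ perturbations of the ball, $s\ge2$, the sharp exponent is $s/(s+n-1)$. We also construct a single $C^2$ body on which $N$ semialgebraic constraints of bounded complexity never beat $N$ well-chosen half-spaces by more than a factor $O(\log^2T)$.

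## I. Introduction

Finite-sample guarantees for identifying $x_{t+1}=A^*x_t+B^*u_t+w_t$ are a basic ingredient of learning-based control. For zero-mean noise and exciting inputs, least squares estimation (LSE) provides confidence regions of diameter $\tilde O(T^{-1/2})$ after $T$ steps [1], [2].

When the noise lies in a known set $\mathbb W\subset\mathbb R^n$, set membership estimation (SME) can do better. It keeps the parameters whose residuals all lie in $\mathbb W$, so it never discards the true system. For uniform noise on a box, its diameter is $\tilde O(1/T)$ [3], and the order $1/T$ is optimal [4].

Xu and Li [5] extended the analysis to convex $\mathbb W$. Their Theorem 2 selects supporting half-spaces of $\mathbb W$. It bounds the diameter through the probability of a thin slice next to each half-space and a projection constant $\xi$. For uniform noise on the $\ell_2$ ball, the result is $\tilde O(\xi^{-1}T^{-2/(n+1)})$. Their simulations with the exact ball suggest a faster rate, and they ask for improved bounds and for fundamental limits.

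However, their proof uses nothing about the estimator except the selected half-spaces. It therefore also covers SME run with a circumscribed polytope, which they test with a square and a 16-gon [5, Sec. V-A]. Such a polytope approximates $\mathbb W$ poorly, yet SME converges because the polytope *touches* $\mathbb W$. Every implementation works with some finite description of the noise set. It is thus natural to ask how much of a convex body a short description can touch, and what rate results.

**Contributions.** We answer this question for a fixed dimension, densities comparable to the uniform one, and outer bounds chosen before each sample.

- With $N$ half-spaces, the optimal worst-case rate is $(NT)^{-2/(n+1)}+1/T$, and the ball is a worst case (Theorem 1).
- With any format using $H\ge C\log T$ bits, it is $(HT)^{-2/(n+1)}+1/T$. The lower bound allows nonconvex outer bounds. We also obtain the sharp rate under $C^s$ smoothness (Theorem 2).
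- One fixed body forces the corresponding rate, up to $\log^2T$, for all horizons and all intersections of semialgebraic sets of bounded complexity (Theorem 3).

So the exponent that [5] found for the ball is the exact worst-case exponent of SME with finitely described noise bounds. The main tool is a random convex body whose contacts with any given outer bound are controlled by a subcritical branching process.

**Related works.** Probabilistic analyses of SME go back to [6], [7]. Recent work treats bilinear and analytic nonlinear systems [8], [9]. The closest lower bound that we know is the $\Omega(1/T)$ bound of [4] for box-bounded noise, which does not involve the description of $\mathbb W$. For a loose box, [3, Thm. 3.4] gives convergence to a neighborhood of the true parameter. For the location model with an exactly described convex body, the scaling $1/T$ follows from [10]. Our subject is the other term in the rates above.

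Classical approximation theory [11]–[14] determines how many facets or bits are needed to be close to a body *everywhere*. Our upper bounds apply those results to small patches. They do not give our lower bounds, since SME needs closeness only in a few places. The exponent $s/(s+n-1)$ also arises in estimating an unknown support [15], whereas here the support is known.

**Notations.** Let $d=n-1$. We write $|\cdot|$ for the Euclidean norm, and $\mathbb B$ and $\mathbb S$ for the unit ball and sphere of $\mathbb R^n$. Let $\hat w=w/|w|$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The $C^s$ norm bounds all derivatives up to order $\lfloor s\rfloor$. For noninteger $s$, it also bounds the Hölder seminorm of exponent $s-\lfloor s\rfloor$ of the top derivatives.

For a set $P$ containing a neighborhood of $0$, define the gauge
$$\Phi_P(x)=\inf\{r>0:\ \text{the segment }[0,x/r]\text{ lies in }P\}.$$
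If $P\supseteq R^{-1}\mathbb B$ is closed and convex, then $\Phi_P$ is convex and $R$-Lipschitz, and $P=\{\Phi_P\le1\}$. In that case $\Phi_P(x)=\max_{y\in P^\circ}y^\top x$, where $P^\circ$ is the polar set.

**Mathematical preliminaries.** We use John's ellipsoid theorem and the following results. Here $0<\eta\le1$, and $C$ depends only on $n$ and $s$.

- **(F1)** Each convex body in $\mathbb B$ is within Hausdorff distance $\eta$ of a polytope with at most $C\eta^{-d/2}$ vertices [11], [12].
- **(F2)** The convex bodies in $\mathbb B$ have a Hausdorff $\eta$-net of cardinality at most $\exp(C\eta^{-d/2})$ [13].
- **(F3)** The unit ball of $C^s([-1,1]^d)$ has a sup-norm $\eta$-net of cardinality at most $\exp(C\eta^{-d/s})$ [14].
- **(F4)** A first-order formula over the reals is equivalent to a Boolean combination of polynomial inequalities in its free variables. Also, $M$ polynomials of degree at most $D$ in $k$ variables realize at most $(CDM)^k$ sign patterns [16].

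## II. Problem Formulation

Write the system as
$$x_{t+1}=\theta^*z_t+w_t,\qquad \theta^*=(A^*,B^*)\in\mathbb R^{n\times n_z},\quad z_t=(x_t^\top,u_t^\top)^\top,$$
with $n\ge2$. Let $\{\mathcal F_t\}$ be a filtration such that $z_t$ and $w_{t-1}$ are $\mathcal F_t$-measurable. Given closed sets $P_t$, called *noise models*, SME returns
$$\Theta_T=\bigcap_{t=0}^{T-1}\{\theta:\ x_{t+1}-\theta z_t\in P_t\}.$$

**Definition 1** (Size of the membership set). Let $\operatorname{diam}(\Theta_T)$ be the Frobenius diameter of $\Theta_T$. Let $\operatorname{rad}(\Theta_T)$ be the supremum of the $r$ such that $\{\theta:\|\theta-\theta^*\|_2\le r\}\subseteq\Theta_T$.

Since $\operatorname{diam}\ge2\operatorname{rad}$, we bound $\operatorname{rad}$ from below and $\operatorname{diam}$ from above.

**Definition 2** (Classes of noise sets). Fix $R\ge2$. Let $\mathcal K$ consist of the compact convex sets with $R^{-1}\mathbb B\subseteq\mathbb W\subseteq R\mathbb B$. For $s\ge2$, let $\mathcal K^s$ consist of the convex bodies whose squared gauge $F=\Phi_{\mathbb W}^2$ satisfies
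$$\big\|F-|\cdot|^2\big\|_{C^s(\Omega)}\le1,\qquad \mathbb I_n\preceq\nabla^2F\preceq3\mathbb I_n\ \text{ on }\ \Omega=\{\tfrac14\le|x|\le4\}.$$

Every convex body with $0$ in its interior belongs to $\mathcal K$ for some $R$. On $\mathcal K^s$, Euler's identity gives $\frac12|x|^2\le F(x)\le\frac32|x|^2$. Hence $\frac12\mathbb B\subseteq\mathbb W\subseteq2\mathbb B$, and $\mathcal K^s\subseteq\mathcal K$.

**Assumptions throughout this paper.**

**Assumption 1** (Noise). The $w_t$ are i.i.d. on $\mathbb W\in\mathcal K$, and $w_t$ is independent of $\mathcal F_t$. Their density is within a factor $\nu\ge1$ of the uniform density on $\mathbb W$.

**Assumption 2** (Bounded, exciting regressors). Almost surely $|z_t|\le b_z$. There are $\sigma_z,p_z>0$ such that $\mathbb P(|\lambda^\top z_{t+1}|\ge\sigma_z\mid\mathcal F_t)\ge p_z$ for all unit vectors $\lambda$ and all $t\ge1$.

Assumption 1 covers the uniform and truncated Gaussian examples of [5]. Assumption 2 is the small-ball assumption of [5]. Our lower bounds use only its first sentence.

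**Assumption 3** (Valid models, chosen in advance). Each $P_t$ contains $\mathbb W$ and is $\mathcal F_t$-measurable.

The designer may know $\mathbb W$, randomize, and adapt $P_t$ to the past and to $z_t$.

We fix a failure probability $\beta\in(0,\frac12)$. Positive constants $c,C$ may change between occurrences and depend only on $n,n_z,R,s,\nu,b_z,\sigma_z,p_z,\beta$. A subscript $m$ indicates further dependence on $m$. Finally, let
$$\Delta_s(K,T)=(KT)^{-\frac{s}{s+n-1}}+\frac1T .$$

## III. Convergence Rate with Supporting Half-Spaces

We begin with the polyhedral models of [5].

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(i) Let $w_t$ be uniform on $\mathbb B$, and let each $P_t$ be an intersection of at most $N$ half-spaces. With probability at least $1-\beta$,*
$$\operatorname{rad}(\Theta_T)\ge\frac1{2b_z}\max\Big\{\Big(\frac{\beta}{NT}\Big)^{\frac2{n+1}},\ \frac{\beta}{nT}\Big\}.\tag{1}$$

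*(ii) For every $\mathbb W\in\mathcal K$ and all $N,T\ge C$, there is an intersection $P$ of at most $N$ supporting half-spaces of $\mathbb W$ such that SME with $P_t=P$ satisfies $\operatorname{diam}(\Theta_T)\le C\Delta_2(N,T)$ with probability at least $1-\beta$.*

Part (i) is proved in Appendix A and part (ii) in Appendix D.

**On Inequality (1).** For fixed $N$, the bound matches [5, Cor. 2] in its dependence on $T$, up to logarithms. Thus the exponent of [5] cannot be improved by any argument that uses only a fixed finite family of half-spaces. The constant in (1) is explicit. In particular, $\Theta_T$ contains a ball of radius $1/(4b_z)$ with probability at least $1-\beta$ as long as $NT\le\beta2^{(n+1)/2}$.

**Example 1** (Regular polygons). Let $w_t$ be uniform on the unit disc, and let $P$ be a circumscribed regular $N$-gon. For $N,T\ge C$, with probability at least $1-2\beta$, the diameter has order $(NT)^{-2/3}+1/T$ (see Appendix E).

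**On the projection constant.** In [5], the benefit of more facets appears through $\xi$. In Example 1, $\xi=\cos(\pi/N)\in[\frac12,1]$, so it accounts for a bounded factor. The diameter actually decreases like $N^{-2/3}$ until $N$ reaches order $\sqrt T$. This gain comes from the number of disjoint slices.

## IV. Convergence Rate with General Noise Models

The ball is hard only because of the format. One quadratic inequality describes it exactly, and a small linear program with auxiliary variables describes it very accurately [17]. This section shows that every format has its own hard body.

### A. Models with a Given Description Length

An *$H$-bit dictionary* is any family of at most $2^H$ closed subsets of $\mathbb R^n$. Examples are the closed sets defined by conic programs that can be written down in $H$ bits.

**Theorem 2.** *Let $s\ge2$. Under Assumptions 1–3, the following hold.*

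*(i) For all $H,T\ge1$ and every $H$-bit dictionary $\mathcal D$, there is a body $\mathbb W=-\mathbb W\in\mathcal K^s$ such that every choice of models $P_t\in\mathcal D$ satisfies, with probability at least $1-\beta$,*
$$\operatorname{rad}(\Theta_T)\ge c\,\Delta_s(H,T).$$

*(ii) For $T\ge C$ and $H\ge C\log T$, there is an $H$-bit dictionary of convex sets with the following property. Every $\mathbb W\in\mathcal K^s$ lies in a member $P$ such that SME with $P_t=P$ satisfies, with probability at least $1-\beta$,*
$$\operatorname{diam}(\Theta_T)\le C\,\Delta_s(H,T).$$
*For $s=2$, this holds with the whole class $\mathcal K$ in place of $\mathcal K^2$.*

Part (i) is proved in Appendices B and C, and part (ii) in Appendix D. The hard body does not depend on $\theta^*$ or on the controller. Since it is symmetric, uniform noise on it has zero mean, as required in [5].

**On the lower bound.** The rate is governed by the *exposed set*
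$$E_\epsilon(P)=\{w\in\mathbb W:\ w+\epsilon\mathbb B\not\subseteq P\}.$$
For an intersection of supporting half-spaces, this is the union of the $\epsilon$-slices of [5], up to a null set. At the relevant scale $\epsilon$, we construct $\mathbb W$ so that every $P\in\mathcal D$ containing it satisfies
$$\operatorname{vol}E_\epsilon(P)\le CH\epsilon^{1+(n-1)/s}.$$
For $s=2$, each bit therefore buys at most a constant multiple of the volume of one $\epsilon$-slice of the ball.

The usual construction, with independent bumps at a single scale, cannot give this bound. The body carrying all the outward bumps contains every realization and touches a constant fraction of a typical one. We use random shifts and tilts at all coarser scales as well.

**On the upper bound.** The models spend their entire budget on a bounded number of boundary patches. They depend on $T$, and they need not be close to $\mathbb W$ elsewhere.

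### B. One Body for All Semialgebraic Models

The body in Theorem 2(i) depends on $\mathcal D$ and $T$. For the usual formats, this dependence can be removed at a logarithmic cost, even with real coefficients.

Let $\mathcal S_m$ consist of the closed sets that are Boolean combinations of at most $m$ polynomial inequalities of degree at most $m$. For suitable $m$, it contains all half-spaces and ellipsoids. By (F4), it also contains the zonotopes and closed projected spectrahedra of any given size.

**Theorem 3.** *Let $s\ge2$. Under Assumptions 1–3, the following hold.*

*(i) There is a body $\mathbb W=-\mathbb W\in\mathcal K^s$, depending only on $n$ and $s$, with the following property. For all $m,N\ge1$ and $T\ge3$, if each $P_t$ is an intersection of at most $N$ members of $\mathcal S_m$, then with probability at least $1-\beta$,*
$$\operatorname{rad}(\Theta_T)\ge c_m\Big(\frac{(NT)^{-s/(s+n-1)}}{\log^2T}+\frac1T\Big).$$

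*(ii) There is $m=m(n,s)$ such that, for every $\mathbb W\in\mathcal K^s$ and all $N,T\ge C$, some intersection $P\supseteq\mathbb W$ of at most $N$ convex members of $\mathcal S_m$ gives $\operatorname{diam}(\Theta_T)\le C\Delta_s(N,T)$ with probability at least $1-\beta$.*

The proofs are in Appendices B–D.

**Comparing Theorems 1 and 3.** Smoothness alone does not improve the exponent $2/(n+1)$, as the ball shows for half-spaces. Curved constraints alone do not improve it either, by Theorem 3(i) with $s=2$. Together they improve it to exactly $s/(s+n-1)$.

**On the convergence rates.** Solving $\Delta_2(K,T)=O(T^{-a})$ for $K$ gives the price of a faster rate.

**Corollary 1.** *Let $\frac2{n+1}<a\le1$. Under Assumptions 1–3, to obtain $\operatorname{diam}(\Theta_T)=O(T^{-a})$ with probability $1-\beta$ uniformly over $\mathcal K$, a budget of order $T^{a(n+1)/2-1}$ is necessary and sufficient. This holds both for half-spaces and for bits.*

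The rate $1/T$ thus requires a budget of order $T^{(n-1)/2}$. For $n\ge4$, merely matching the LSE exponent requires order $T^{(n-3)/4}$. The polygon experiment of [5] has $n=2$. This is the only dimension $n\ge2$ in which a fixed polytope around the ball has a better exponent than LSE.

**Remark 1.** The timing in Assumption 3 is essential. If the half-spaces may be chosen after all data are seen, a bounded number of them gives diameter $O(1/T)$ (see Appendix E). Selecting them requires access to $\mathbb W$ itself while the data are processed. Our lower bounds concern estimators in which the model replaces $\mathbb W$, and they are specific to SME.

## V. Conclusions and Future Directions

We determined the worst-case trade-off between the sample size, the description length of the noise bound, and the size of the membership set. For general convex bodies, its exponent is the one that Xu and Li derived from supporting half-spaces. We leave open 1) the logarithmic gap in Theorem 3; 2) the sharp rate for $H<C\log T$; 3) the dependence of the constants on the dimension; and 4) densities that vanish at the boundary.

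## Appendix

### List of Contents

- Appendix A relates the size of $\Theta_T$ to the geometry of the models and proves Theorem 1(i).
- Appendix B constructs the random body and bounds its exposed sets.
- Appendix C proves Theorems 2(i) and 3(i).
- Appendix D proves part (ii) of all three theorems.
- Appendix E proves Example 1 and Remark 1.

### A. Two Reductions and the Proof of Theorem 1(i)

**Lemma 1.** *Suppose that every model $P$ available to the designer satisfies $\mathbb P(w_0\in E_\epsilon(P))\le\beta/T$. Then $\operatorname{rad}(\Theta_T)\ge\epsilon/b_z$ with probability at least $1-\beta$.*

*Proof.* Condition on $\mathcal F_t$ and take a union bound over $t$. With probability at least $1-\beta$, we have $w_t+\epsilon\mathbb B\subseteq P_t$ for all $t<T$. On this event, if $\|\theta-\theta^*\|_2\le\epsilon/b_z$, then $x_{t+1}-\theta z_t=w_t+(\theta^*-\theta)z_t\in P_t$ for all $t<T$. ∎

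If $P\supseteq\mathbb W$ and $\epsilon<1/R$, then $E_\epsilon(P)\subseteq\mathbb W\setminus(1-R\epsilon)\mathbb W$. This set has probability at most $\nu nR\epsilon$. Hence
$$\text{the hypothesis of Lemma 1 always holds with }\epsilon=c/T.\tag{2}$$

*Proof of Theorem 1(i).* The set $E_\epsilon(P)$ lies in a union of $N$ caps of $\mathbb B$ of depth $\epsilon$. Let $v_k$ be the volume of the $k$-dimensional unit ball. Inscribing a double cone in $\mathbb B$ shows $v_{n-1}/v_n\le n/2$. So each cap has probability at most
$$\frac{v_{n-1}}{v_n}\int_0^\epsilon(2r)^{\frac{n-1}2}\,dr\le(2\epsilon)^{\frac{n+1}2}.$$
Also, $E_\epsilon(P)$ lies in a shell of probability at most $n\epsilon$. Apply Lemma 1 with $2\epsilon$ equal to the maximum in (1). ∎

For the upper bounds, let $\omega=1/(12R^2)$ and fix a finite $\omega$-net $\{e_i\}$ of $\mathbb S$. Call a closed convex set $P\supseteq\mathbb W$ *$(\mu,\epsilon)$-tight* if, for every $i$, the set
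$$U_i=\{u\in\mathbb S:\ |u-e_i|\le\omega,\ \Phi_P(u)\ge(1-\epsilon)\Phi_{\mathbb W}(u)\}$$
has surface measure at least $\mu$. The next proof adapts the covering argument of [3], [5].

**Lemma 2.** *Let $P$ be $(\mu,\epsilon)$-tight, with $\epsilon\le\frac14$, and let $T\ge3$. Then SME with $P_t=P$ satisfies*
$$\mathbb P(\operatorname{diam}(\Theta_T)>C\epsilon)\le C\exp(-cT\mu\epsilon).$$

*Proof.* Let $V_i=\{w:\hat w\in U_i,\ 1-\epsilon\le\Phi_{\mathbb W}(w)\le1\}$. Polar coordinates and Assumption 1 give $\mathbb P(w_0\in V_i)\ge c\mu\epsilon$.

Take $w\in V_i$ and vectors $v_0\ne0$ and $v$ with $|\hat v_0-e_i|\le\omega$ and $|v-v_0|\le\omega|v_0|$. Then $v$ is within $3\omega|v_0|$ of $|v_0|\hat w$. Moreover, $\Phi_P(w)\ge1-2\epsilon$ and $\Phi_P(\hat w)\ge1/(2R)$. Therefore
$$\Phi_P(w+v)\ge\Phi_P(w)+|v_0|\Phi_P(\hat w)-3R\omega|v_0|\ge1-2\epsilon+\frac{|v_0|}{4R}.\tag{3}$$

Put $\delta=9R\epsilon/\sigma_z$. The sphere $\{\gamma:\|\gamma\|_2=\delta\}$ has an $(\omega\sigma_z\delta/b_z)$-net with at most $C$ points. For a net point $\gamma_0$, let $e_{i(t)}$ be a point of $\{e_i\}$ nearest to the direction of $\gamma_0z_t$. Define
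$$\mathcal E_t=\{|\gamma_0z_t|\ge\sigma_z\delta,\ w_t\in V_{i(t)}\}\in\mathcal F_{t+1}.$$
Apply Assumption 2 to a top right singular vector of $\gamma_0$, and use the independence of $w_t$ from $\mathcal F_t$. This gives $\mathbb P(\mathcal E_t\mid\mathcal F_{t-1})\ge c\mu\epsilon$ for $t\ge2$. There are at least $T/4$ even times in $[2,T-1]$. By successive conditioning, the probability that none of their events occurs is at most $\exp(-cT\mu\epsilon)$.

On $\mathcal E_t$, use (3) with $v_0=\gamma_0z_t$ and $v=\gamma z_t$. It shows that $\theta^*-\gamma\notin\Theta_T$ for every $\gamma$ covered by $\gamma_0$. A union bound over the net thus excludes the whole sphere of radius $\delta$ around $\theta^*$. Since $\Theta_T$ is convex and contains $\theta^*$, its diameter is then at most $2\sqrt n\,\delta$. ∎

### B. A Random Body That Is Hard to Touch

Constants in this appendix depend only on $n$, or on $n$ and $s$ where a $C^s$ norm is involved. The argument has four steps.

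**Step 1: The construction.** Let $\Sigma_i=\{x:x_i=1,\ \|x\|_\infty\le1\}$ and $\Sigma=\bigcup_{i=1}^n\Sigma_i$. Let $b\ge2$ be an integer, to be fixed in Step 2. For $j\ge0$, divide each face $\Sigma_i$ into $b^{dj}$ closed cubes of side $2b^{-j}$, called *cells of level $j$*. Each cell has $b^d$ children.

For a level-$j$ cell $Q$ of $\Sigma_i$ with center $x_Q$, define
$$\zeta_Q(x)=b^j(x/x_i-x_Q)\in\mathbb R^d,$$
omitting the $i$th coordinate. This map identifies $Q$ with $[-1,1]^d$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and has compact support in $(-2,2)^d$.

Draw $(\alpha_Q,y_Q)$ uniformly from $[0,1]\times[0,1]^d$, independently for all cells. Set
$$\psi_Q(x)=x_i^2\,\chi(\zeta_Q(x))\big(\alpha_Q-y_Q^\top\zeta_Q(x)\big),\qquad \Psi_j=\sum_{Q\text{ of level }j}\psi_Q,$$
with $\psi_Q(x)=0$ if $x_i=0$. These functions are even and homogeneous of degree two.

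At any point, at most $n3^d$ cutoffs of one level are nonzero. Where the cutoff of $Q$ is nonzero, $|x_i|\ge\|x\|_\infty/2$. It follows that $\Psi_j$ is smooth away from $0$, and that its derivatives of order $r$ are $O(b^{rj})$ on $\Omega$. Interpolating for noninteger $s$, we obtain
$$\sup_\Sigma|\Psi_j|\le C_0,\qquad\|\Psi_j\|_{C^s(\Omega)}\le Cb^{sj},\tag{4}$$
where $C_0=C_0(n)$ does not depend on $b$.

Call two distinct cells of the same level *neighbors* if the cutoff of one is nonzero somewhere on the other. The lines through the centers of neighbors make an angle of at most $Cb^{-j}$. For distinct cells of one face, this angle is at least $cb^{-j}$. By packing, each cell has a bounded number of neighbors. So each level can be colored with $k=k(n)$ colors such that neighbors have different colors.

Let $\varrho=b^{-2+1/n}\le\frac12$. Consider amplitudes $a_j\ge0$ with
$$a_{j+1}\le\varrho a_j,\qquad\sum_{j\ge0}a_jb^{sj}\le\kappa,\tag{5}$$
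and define
$$F=|\cdot|^2+\sum_{j\ge0}a_j\Psi_j,\qquad\mathbb W=\{F\le1\}.$$
By (4), we can fix $\kappa=\kappa(n,s)\le1$ so that the inequalities of Definition 2 hold for every realization. Then $F$ is convex, $F=\Phi_{\mathbb W}^2$, and $\mathbb W=-\mathbb W\in\mathcal K^s$.

Our goal is the following lemma.

**Lemma 3.** *There are constants $b$, $c_1\le\frac1{16}$ and $C$, depending only on $n$, with the following property. Let $a_J>0$, $\epsilon=c_1a_J$ and $\ell\ge1$. Let $P$ be a deterministic closed set. With probability at least $1-2e^{-\ell}$ over the construction,*
$$(1-2\epsilon)\mathbb W\subseteq P\quad\Longrightarrow\quad\operatorname{vol}E_\epsilon(P)\le C\ell\,\epsilon\,b^{-dJ}.$$

**Step 2: One cell.** A random tilt confines the near-minimizers of a function to few children, in the spirit of the isolation lemma [18]. A random shift makes a minimum near zero unlikely. Put $\eta=(2C_0+1)\varrho$.

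**Claim 1.** *The following holds for a sufficiently large $b=b(n)$. Let $\phi:[-1,1]^d\to\mathbb R$ be bounded, let $(\alpha,y)$ be uniform on $[0,1]^{1+d}$, and put $f(\zeta)=\phi(\zeta)+\alpha-y^\top\zeta$. Let $X$ count the children $Q'$ of $[-1,1]^d$ such that*
$$\inf_{[-1,1]^d}f\ge-\eta\qquad\text{and}\qquad\inf_{Q'}f\le\eta.$$
*Then $\mathbb EX\le\frac12$.*

*Proof.* The function $g(y)=\sup_\zeta(y^\top\zeta-\phi(\zeta))$ is finite and convex on $\mathbb R^d$, and $\inf f=\alpha-g(y)$. Call a child $Q'$ *good for $y$* if
$$\sup_{\zeta\in Q'}(y^\top\zeta-\phi(\zeta))\ge g(y)-2\eta.$$
Every child counted by $X$ is good. Moreover, $X>0$ forces $|\alpha-g(y)|\le\eta$. Integrating over $\alpha$ first gives
$$\mathbb EX\le2\eta\;\mathbb E\,\#\{\text{children good for }y\}.\tag{6}$$

Let $\pi$ be the proximal map of $g$. It is $1$-Lipschitz and satisfies $v-\pi(v)\in\partial g(\pi(v))$. In a good child, choose $\zeta$ with $y^\top\zeta-\phi(\zeta)\ge g(y)-3\eta$. Put $y'=\pi(y+\zeta)$ and $\zeta'=y+\zeta-y'$. Then
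$$g(y')\ge g(y)-3\eta+\zeta^\top(y'-y),\qquad g(y)\ge g(y')+\zeta'^\top(y-y').$$
Adding these and using $\zeta-\zeta'=y'-y$ gives $|y'-y|^2\le3\eta$. This is the Fenchel–Young remainder estimate of [19].

A child has diameter $2\sqrt d/b$. So every point $\tilde\zeta$ of a good child satisfies
$$|y-\pi(y+\tilde\zeta)|\le r:=\sqrt{3\eta}+2\sqrt d/b.$$
Make the volume-preserving substitution $(y,\tilde\zeta)\mapsto(y,v)$, where $v=y+\tilde\zeta\in[-1,2]^d$. For each $v$, the variable $y$ is confined to a ball of radius $r$. These pairs therefore occupy volume at most $3^d(2r)^d$.

Each child has volume $(2/b)^d$, so the expected number of good children is at most $(3br)^d$. Since $br\le Cb^{1/(2n)}$, inequality (6) gives
$$\mathbb EX\le Cb^{-2+\frac1n+\frac{n-1}{2n}}\le C/b,$$
with $C$ independent of $b$. Choose $b\ge2C$. ∎

**Step 3: Branching across levels.**

**Claim 2.** *Let $G:\Sigma\to\mathbb R$ be bounded and deterministic, let $a_J>0$, and let $\ell\ge1$. With probability at least $1-e^{-\ell}$, the following holds: if $F-G\ge-a_J$ on $\Sigma$, then $\{x\in\Sigma:F(x)-G(x)\le a_J\}$ is covered by at most $C\ell$ cells of level $J$.*

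*Proof.* Let $F_j=|\cdot|^2+\sum_{i\le j}a_i\Psi_i$. For $j<J$, (4) and (5) give
$$\sup_\Sigma|F-F_j|+a_J\le(2C_0+1)\varrho a_j=\eta a_j.\tag{7}$$
Declare the $n$ cells of level $0$ *active*. For $j<J$, a child $Q'$ of an active level-$j$ cell $Q$ is active if
$$\inf_Q(F_j-G)\ge-\eta a_j\qquad\text{and}\qquad\inf_{Q'}(F_j-G)\le\eta a_j.$$
Let $Z_j$ count the active cells of level $j$.

Suppose that $F-G\ge-a_J$ on $\Sigma$ and that $F(x)-G(x)\le a_J$. By (7) and induction, every cell of level at most $J$ that contains $x$ is active. It therefore suffices to bound $Z_J$.

Let $\mathcal G_j$ be generated by the variables of levels below $j$. It determines the active cells of level $j$. For such a cell $Q$, let $X_Q\le b^d$ count its active children.

Fix a color. Condition on $\mathcal G_j$ and on the level-$j$ variables of all other colors. On an active cell $Q$ of the fixed color,
$$(F_j-G)/a_j=\phi_Q(\zeta_Q)+\alpha_Q-y_Q^\top\zeta_Q,$$
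where $\phi_Q$ is bounded and is determined by the conditioning. The variables $X_Q$ of this color are thus conditionally independent. By Claim 1, each has conditional mean at most $\frac12$.

Let $\lambda=1/(kb^d)$. Since $e^u\le1+2u$ on $[0,1]$, each $e^{k\lambda X_Q}$ has conditional mean at most $e^{k\lambda}$. Writing $\mathcal A_h$ for the active level-$j$ cells of color $h$, we get
$$\mathbb E\Big[\exp\Big(k\lambda\sum_{Q\in\mathcal A_h}X_Q\Big)\,\Big|\,\mathcal G_j\Big]\le\exp(k\lambda\,\#\mathcal A_h).$$
Combine the $k$ colors by Hölder's inequality, as in [20]. This gives $\mathbb E[e^{\lambda Z_{j+1}}\mid\mathcal G_j]\le e^{\lambda Z_j}$. Hence $\mathbb Ee^{\lambda Z_J}\le e^{\lambda n}$, and Markov's inequality yields $\mathbb P(Z_J>n+\ell/\lambda)\le e^{-\ell}$. ∎

**Step 4: From cells to exposed volume.**

*Proof of Lemma 3.* We may assume $P\supseteq\frac14\mathbb B$, since otherwise the premise never holds. Then $G=\Phi_P^2$ is bounded on $\Sigma\cup(-\Sigma)$. Apply Claim 2 to both $G(x)$ and $G(-x)$, recalling that $F$ is even. Both conclusions hold with probability at least $1-2e^{-\ell}$.

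Suppose that $(1-2\epsilon)\mathbb W\subseteq P$. Since $F\le\frac32n$ on $\pm\Sigma$,
$$G\le(1-2\epsilon)^{-2}F\le F+C\epsilon\quad\text{on }\pm\Sigma.\tag{8}$$

Let $w\in E_\epsilon(P)$, and choose $w'\notin P$ with $|w'-w|\le\epsilon$. Then $\Phi_P(w')\ge1$. Since $\Phi_{\mathbb W}$ is $2$-Lipschitz,
$$1-2\epsilon\le\Phi_{\mathbb W}(w')\le1+2\epsilon,\qquad1-4\epsilon\le\Phi_{\mathbb W}(w)\le1.\tag{9}$$
By homogeneity, the point $x=w'/\|w'\|_\infty\in\pm\Sigma$ satisfies
$$G(x)\ge(1+2\epsilon)^{-2}F(x)\ge F(x)-C\epsilon.\tag{10}$$

Choose $c_1$ so that $C\epsilon\le a_J$ in (8) and (10). By Claim 2, all such points $x$ lie in at most $C\ell$ cells of level $J$ or their reflections. Moreover, $|\hat w-\hat x|\le C\epsilon\le Cb^{-J}$. So the directions of $E_\epsilon(P)$ lie in a set of surface measure at most $C\ell b^{-dJ}$. By (9), its radial extent in each direction is at most $8\epsilon$. Integrating in polar coordinates proves the lemma. ∎

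### C. Proofs of Theorems 2(i) and 3(i)

By (2), it suffices to verify the hypothesis of Lemma 1 at the scale of the first term in each bound. We then apply the lemma at the larger of the two scales.

*Proof of Theorem 2(i).* For an integer $J\ge0$, let $\kappa'=\kappa(1-b^{-1/n})$ and choose
$$a_j=\kappa'b^{-sJ}\varrho^{\,j-J}\quad(j\le J),\qquad a_j=0\quad(j>J).$$
Since $\varrho b^s\ge b^{1/n}$, these amplitudes satisfy (5). Put $\epsilon_J=c_1\kappa'b^{-sJ}$.

Apply Lemma 3 to each $P\in\mathcal D$ with $\ell=H+1$. The total failure probability is at most $2^{H+1}e^{-H-1}<1$. Hence there is a realization $\mathbb W$ such that every $P\in\mathcal D$ containing it satisfies
$$\mathbb P(w_0\in E_{\epsilon_J}(P))\le C\operatorname{vol}E_{\epsilon_J}(P)\le C'H\,b^{-(s+d)J}.$$
The constant $C'\ge1$ does not depend on $J$.

Take the smallest $J$ for which the right side is at most $\beta/T$. Then $b^{-(s+d)J}\ge c/(HT)$, so $\epsilon_J\ge c(HT)^{-s/(s+d)}$. ∎

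*Proof of Theorem 3(i).* Choose $a_j=\frac\kappa2(j+1)^{-2}b^{-sj}$, which satisfies (5), and put $\epsilon_J=c_1a_J$.

We first discretize the models. Take a grid of closed cubes of diameter $\epsilon_J$, and keep the $O(\epsilon_J^{-n})$ cubes that meet $2\mathbb B$. For a closed set $P$, let $P^J$ be the union of the retained cubes contained in $P$. If $P\supseteq\mathbb W$, then
$$(1-2\epsilon_J)\mathbb W\subseteq P^J\subseteq P,\qquad E_{\epsilon_J}(P)\subseteq E_{\epsilon_J}(P^J).\tag{11}$$
The first inclusion holds because $(1-2\epsilon_J)\mathbb W+\epsilon_J\mathbb B\subseteq\mathbb W$.

A member of $\mathcal S_m$ is specified by one of finitely many Boolean functions and a coefficient vector of bounded dimension. The statement that it contains a cube is a first-order formula in these coefficients and in the cube's center and side. By both parts of (F4), the members of $\mathcal S_m$ produce at most $\exp(C_m(J+1))$ different collections of contained cubes.

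A cube lies in an intersection exactly when it lies in each of the intersected sets. So intersections of at most $N$ members produce at most $\exp(C_mN(J+1))$ sets $P^J$.

Apply Lemma 3 to all these sets, for all $m,N\ge1$ and $J\ge0$, with
$$\ell=C_mN(J+1)+m+N+J+2.$$
The total failure probability is at most $\sum_{m,N,J}2e^{-m-N-J-2}<1$. Fix a realization $\mathbb W$ for which no failure occurs. By (11), every intersection $P\supseteq\mathbb W$ of at most $N$ members of $\mathcal S_m$ satisfies
$$\operatorname{vol}E_{\epsilon_J}(P)\le C_mN(J+1)\epsilon_Jb^{-dJ}\le C_mN\big(\epsilon_J(J+1)^2\big)^{1+d/s}$$
for all $J$. The set $E_\epsilon(P)$ increases with $\epsilon$, and $\epsilon_J/\epsilon_{J+1}\le4b^s$. Therefore
$$\operatorname{vol}E_\epsilon(P)\le C_mN\big(\epsilon\log^2(1/\epsilon)\big)^{1+d/s}\qquad(0<\epsilon\le\epsilon_0).\tag{12}$$

Let $\delta=(NT)^{-s/(s+d)}$. If $\delta<1/T$, then (2) already proves the theorem. Otherwise, take $\epsilon=\tau\delta/\log^2T$ with $0<\tau\le\epsilon_0$. For $T\ge3$,
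$$\epsilon\log^2(1/\epsilon)\le\tau\big(3+\log(1/\tau)\big)^2\delta.$$
For a sufficiently small $\tau=c_m$, inequality (12) gives $\mathbb P(w_0\in E_\epsilon(P))\le\beta/T$. ∎

### D. Proofs of the Upper Bounds

**Step 1: Inner approximation of thin convex sets.**

**Lemma 4.** *Let $0<\eta\le1$ and $0<\tau\le\frac12$. Every compact convex $Y\subseteq R\mathbb B$ that contains a ball of radius $\tau$ admits a compact convex $Y'$ with*
$$Y'\subseteq Y\subseteq Y'+\eta(Y-Y).\tag{13}$$
*We may require either (a) that $Y'$ is a polytope with at most $C\eta^{-d/2}$ vertices, or (b) that $Y'$ belongs to a family, independent of $Y$, of cardinality at most $\exp(C\eta^{-d/2}+C\log(1/\tau))$.*

*Proof.* John's theorem gives an affine map $\Lambda$ with $\Lambda(\mathbb B)\subseteq Y\subseteq\Lambda(n\mathbb B)$. Its coefficients are bounded by $R$, and its least singular value is at least $\tau/n$. Round the coefficients to multiples of $c\tau$, with $c$ small. The result $\Lambda'$ is one of at most $\tau^{-C}$ maps, and the body $K=\Lambda'^{-1}(Y)$ satisfies $\frac12\mathbb B\subseteq K\subseteq2n\mathbb B$.

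Use (F1) or (F2) to choose a convex $K'$ within Hausdorff distance $\eta/8$ of $K$. Comparing support functions gives
$$(1-\eta/4)K\subseteq K'\subseteq(1+\eta/4)K.$$
So $K''=K'/(1+\eta/4)$ lies between $(1-\eta)K$ and $K$. Since $0\in K$, we have $K\subseteq K''+\eta(K-K)$. Take $Y'=\Lambda'(K'')$. ∎

**Step 2: Tight models on small patches.**

**Lemma 5.** *There is a constant $\rho_0>0$ such that the following holds whenever $0<\rho\le\rho_0$ and $0<\epsilon\le\rho^s$. Put $L=\rho^d\epsilon^{-d/s}$.*

*(i) For $s=2$, every $\mathbb W\in\mathcal K$ has a $(c\rho^d,C\epsilon)$-tight model that is an intersection of at most $CL$ supporting half-spaces.*

*(ii) For $s\ge2$, every $\mathbb W\in\mathcal K^s$ has a $(c\rho^d,C\epsilon)$-tight model that is an intersection of at most $CL$ convex members of $\mathcal S_m$, where $m=m(n,s)$.*

*In each case, there is also a dictionary of at most $\exp(CL+C\log(1/\epsilon))$ sets that contains a $(c\rho^d,C\epsilon)$-tight model for every body in the class.*

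*Proof.* Fix a net direction $e=e_i$ and write $\Phi=\Phi_{\mathbb W}$. We construct a convex $P\supseteq\mathbb W$ with $\Phi_P\ge(1-C\epsilon)\Phi$ on a spherical cap $U$ of radius $\rho$ that lies within $\omega$ of $e$. Intersecting these sets over the boundedly many $e_i$ then proves the lemma. Throughout, $\rho_0\le\omega/2$ is sufficiently small.

*Case (i).* Put $A=8R/\omega$, and let $x_0$ maximize $\Phi(x)-A|x-e|^2$ over $\mathbb R^n$. Since $\Phi$ is $R$-Lipschitz, $|x_0-e|\le\omega/8$. With $y_0=2A(x_0-e)$, maximality gives
$$\Phi(x)\le\Phi(x_0)+y_0^\top(x-x_0)+A|x-x_0|^2.$$
So $y_0$ is the only subgradient of $\Phi$ at $x_0$. In particular, $y_0\in\mathbb W^\circ$ and $y_0^\top x_0=\Phi(x_0)$. Let $u_0=\hat x_0$, so that $|u_0-e|\le\omega/4$. By homogeneity,
$$0\le\Phi(x)-y_0^\top x\le2A|x-u_0|^2\qquad(x\in\mathbb R^n).\tag{14}$$

Let $U=\{u\in\mathbb S:|u-u_0|\le\rho\}$ and
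$$Y=\{y\in\mathbb W^\circ:\ |(y-y_0)^\top u'|\le18A\rho^2\text{ for all }u'\in U\}.$$
This set contains $(1-\rho^2)y_0+\rho^2\mathbb W^\circ$, and hence a ball of radius $\rho^2/R$.

For $u\in U$, choose $y_u\in\mathbb W^\circ$ with $y_u^\top u=\Phi(u)$. We check that $y_u\in Y$. By (14), the linear function $h(x)=(y_u-y_0)^\top x$ satisfies $h(u)\ge0$ and $h(x)\le2A|x-u_0|^2$. For $u'\in U$, this gives
$$2A\rho^2\ge h(u')=2h(u)-h(2u-u')\ge-18A\rho^2,$$
as required.

Apply Lemma 4 with $\eta=\epsilon/\rho^2$, so that $\eta^{-d/2}=L$. Define
$$P=\{w:\ y^\top w\le1\text{ for all }y\in Y'\}.$$
Since $Y'\subseteq\mathbb W^\circ$, we have $P\supseteq\mathbb W$. For $u\in U$, (13) gives
$$\Phi_P(u)\ge\max_{y\in Y'}y^\top u\ge\Phi(u)-36A\rho^2\eta\ge(1-36AR\epsilon)\Phi(u).$$
Option (a) of Lemma 4 gives at most $CL$ half-spaces. Moving each one inward until it supports $\mathbb W$ preserves tightness. Option (b) gives the dictionary, because $\rho^2\ge\epsilon$.

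*Case (ii).* Let $F=\Phi^2$ and $U=\{u\in\mathbb S:|u-e|\le\rho\}$. By Definition 2 and homogeneity,
$$F(w)\ge F(x)+\nabla F(x)^\top(w-x)+\tfrac12|w-x|^2\tag{15}$$
for all $x$ and $w$. Suppose that a differentiable function $q$ satisfies, on some set $D$,
$$|q-F|\le\epsilon',\qquad|\nabla q-\nabla F|\le\sqrt{\epsilon'}.\tag{16}$$
Define the closed convex set
$$P(q,D)=\{w:\ q(x)+\nabla q(x)^\top(w-x)\le1+2\epsilon'\text{ for all }x\in D\}.$$
For $w\in\mathbb W$, (15) and (16) bound the left side of each constraint by
$$1+\epsilon'+\sqrt{\epsilon'}\,|w-x|-\tfrac12|w-x|^2\le1+\tfrac32\epsilon'.$$
Thus $P(q,D)\supseteq\mathbb W$.

Taking $x=w$ shows that $F\le1+3\epsilon'$ on $D\cap P(q,D)$. The point $x_u=(1+2\epsilon')u/\Phi(u)$ has $F(x_u)>1+3\epsilon'$. Hence
$$x_u\in D\quad\Longrightarrow\quad\Phi_{P(q,D)}(u)\ge(1-2\epsilon')\Phi(u).\tag{17}$$
We use this construction in two ways, each time with $\epsilon'=C\epsilon$.

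For the semialgebraic model, put $\tau=\epsilon^{1/s}\le\rho$. The set $\{x_u:u\in U\}$ is a Lipschitz image of $U$. It is therefore covered by $C(\rho/\tau)^d=CL$ balls $D$ of radius $\tau$ centered on it.

On each ball, let $q$ be the Taylor polynomial of $F$ of degree $\lfloor s\rfloor$ at the center. Its error is at most $C\tau^s$. The error in its gradient is at most $C\tau^{s-1}\le C\sqrt\epsilon$. So (16) holds. Each $P(q,D)$ is defined by one fixed first-order formula with real parameters, so (F4) places it in $\mathcal S_m$ for some $m=m(n,s)$. By (17), the intersection of these sets has the required property.

For the dictionary, identify $e^\perp$ with $\mathbb R^d$ and let $f_{\mathbb W}(\zeta)=F(e+12\rho\zeta)$ on $[-1,1]^d$. Take its Taylor polynomial of degree $\lfloor s\rfloor$ at $0$, and round the coefficients to multiples of $\rho^s$. There are at most $\rho^{-C}$ outcomes. The difference between $f_{\mathbb W}$ and the rounded polynomial has $C^s$ norm at most $C\rho^s$. By (F3), we can therefore partition $\mathcal K^s$ into at most $\exp(CL+C\log(1/\epsilon))$ groups, within each of which the functions $f_{\mathbb W}$ differ by at most $2\epsilon$.

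Let $q$ be the squared gauge of a fixed representative of the group of $\mathbb W$. Let $D=\{ru:u\in U,\ \frac12\le r\le2\}$. A point within $\rho$ of $D$ has $e$-component in $[\frac14,3]$ and orthogonal component of length at most $3\rho$. By homogeneity, $|q-F|\le C\epsilon$ at every such point.

We also have $\|\nabla^2(q-F)\|_2\le2$ and $\sqrt\epsilon\le\rho$. A difference quotient with step $\sqrt\epsilon$ then gives $|\nabla q-\nabla F|\le C\sqrt\epsilon$ on $D$. Thus (16) holds, and (17) applies to every $u\in U$. The set $P(q,D)$ depends only on the group, which gives the dictionary. ∎

**Step 3: Choosing the scales.**

*Proof of Theorems 1(ii), 2(ii) and 3(ii).* Let $K$ be the budget, either $N$ or $H$, and take $s=2$ for the class $\mathcal K$. Let $L_0=c_2K$ for a small constant $c_2$. The hypotheses on $K$ ensure $L_0\ge1$. For a large constant $C_2$, set
$$\epsilon=C_2\Delta_s(L_0,T),\qquad\rho=\min\{\rho_0,\ L_0^{1/d}\epsilon^{1/s}\}.$$
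For $T\ge C$, we have $\epsilon\le\rho_0^s$ and hence $\epsilon\le\rho^s$. Also, $L\le L_0$ and $\log(1/\epsilon)\le\log T$. So Lemma 5 provides a $(c\rho^d,C\epsilon)$-tight model within the budget. For dictionaries, this is where $H\ge C\log T$ is used.

Finally,
$$T\epsilon\rho^d=\min\{T\epsilon\rho_0^d,\ TL_0\epsilon^{1+d/s}\}\ge C_2\rho_0^d.$$
Choose $C_2$ so that the failure probability in Lemma 2 is at most $\beta$. Its condition $C\epsilon\le\frac14$ holds once $T$ exceeds a constant. Hence $\operatorname{diam}(\Theta_T)\le C\epsilon\le C\Delta_s(K,T)$ with probability at least $1-\beta$. ∎

### E. Proofs of Example 1 and Remark 1

**Example 1.** The lower bound is Theorem 1(i). For a unit vector $u$, we have $\Phi_P(u)=\cos\varphi\ge1-\varphi^2/2$, where $\varphi$ is the angle to the nearest outer facet normal. For $N\ge C$, the polygon is therefore $(c\min\{1,N\sqrt\epsilon\},\epsilon)$-tight. Lemma 2 with $\epsilon=C\Delta_2(N,T)$ gives the upper bound. ∎

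**Remark 1.** Run the proof of Lemma 2 with $P=\mathbb W$, $\mu=c$ and $\epsilon=C/T$, for $T\ge C$. With probability at least $1-\beta$, each of the boundedly many net points $\gamma_0$ has a time $t$ at which $\mathcal E_t$ occurs.

For one such time per net point, choose $y\in\mathbb W^\circ$ with $y^\top w_t=\Phi_{\mathbb W}(w_t)$. Since $|y|\le R$, inequality (3) at $w=w_t$ remains valid with $x\mapsto y^\top x$ in place of $\Phi_P$. The corresponding half-spaces $\{w:y^\top w\le1\}$ thus already exclude the sphere of radius $\delta=O(1/T)$ around $\theta^*$. ∎
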